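\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Multi-Player Bandits -- Counting the Empty Chairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Musical Chairs algorithm of Rosenski, Shamir and Szlak, which lets an unknown number of non-communicating players share a stochastic bandit with constant regret, with high probability. We prove their theorem in about a page, using only Hoeffding's inequality. The main idea is to count the good arms that nobody pulls. This number bounds the regret of a round from above, and a player's chance of settling from below. The argument reduces the cost of settling $N$ players from $O(N^2)$ to $O(N\log N)$, and it also gives their theorem for players who enter and leave. The original statement leaves one confidence parameter unspecified. We give a sufficient condition on it, and show that it cannot be chosen independently of the size of the game.
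\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem, a player repeatedly pulls one of $K$ arms and collects a random reward whose mean she does not know. In the multi-player version, $N$ players do this at the same time, and those who pull the same arm collide and collect nothing. The model comes from cognitive radio, where devices must spread over the best channels without talking to one another.

\citet{rss} showed that this is possible even when $N$ is unknown. In their Musical Chairs (MC) algorithm, each player explores at random in order to rank the arms and estimate $N$. She then tries good arms until she finds herself alone on one, and stays there. Their main theorem says that, with high probability, the expected regret is bounded independently of the horizon $T$.

This paper gives a simpler proof. The earlier analyses discussed below bound how long the players take to settle, and then charge for the wait. We do not estimate any waiting time. If $V$ of the $N$ best arms are vacant in a round, then the round costs at most $2V$. On the other hand, an unsettled player settles with probability at least $\E[V]/N$. So the expected regret is paid for by players settling, and each player settles only once. The results are as follows:
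\begin{itemize}
\item In the static setting, MC with $T_0$ learning rounds has expected regret at most $NT_0+2NH_N$, where $H_N=1+\frac12+\dots+\frac1N$. The original bound is $NT_0+2e^2N^2$. Both are conditioned on the same high-probability event.
\item In the dynamic setting, with $x$ arrivals and departures, the same two lemmas give the $\tilde O(\sqrt{xT})$ bound for the Dynamic Musical Chairs (DMC) algorithm, with its original parameters.
\item The original formula for $T_0$ contains a parameter $\delta_2$ which the theorem does not define. For confidence $1-\delta$, we show that $N\delta_2^3\le2\delta$ suffices. Some such condition is necessary: for any fixed $\delta_2$, including $\delta/2$, the claimed success probability fails in large games.
\end{itemize}

Section~\ref{sec:setting} describes the model, and Section~\ref{sec:alg} states the algorithms, theorems and lemmas. Section~\ref{sec:compare} compares the proof with the original one, and Section~\ref{sec:discussion} concludes. The proofs are in Appendix~\ref{app:proofs}.

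\subsection*{Related Work}

The closest work is that of \citet{rss}, whose arXiv version we follow for statements and numbering. The algorithms, the estimator of $N$ and its analysis through Hoeffding's inequality, and the division of the proof into learning and settling are all theirs. They build on \citet{avner}, whose notion of an $\epsilon$-correct ranking we also use.

Several later papers analyze the same components. To estimate the means under uniform exploration, \citet{lugosi} and \citet{chakraborty} proceed like the original paper: a Chernoff bound shows that there are enough samples, and Hoeffding's inequality shows that their average is accurate. We instead average Hoeffding's bound with the binomial generating function, which is a standard device. For settling, \citet{lugosi} bound a geometric waiting time, in a model without collision feedback. \citet{chakraborty} compute the drift of the number of unsettled players, and deduce $O(N)$ expected time and $O(N^2)$ regret.

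The nearest relative of our settling argument is an observation of \citet{boursier}, restated by \citet{shi}. The other players always leave some arm unplayed, so a uniform pull among $K$ arms avoids a collision with probability at least $1/K$. Our step is to keep the number of unplayed arms, rather than bounding it below by one, and to compare it with the regret of the same round. We have not found this comparison, or the resulting $O(N\log N)$ bound, in the literature. The final summation against harmonic numbers is familiar from the analysis of greedy set cover. For a broader account of the area, see \citet{survey}.

\section{Setting}\label{sec:setting}

There are $K$ arms and $T$ rounds. Rewards lie in $[0,1]$ and are i.i.d.\ across rounds. For the analysis, we number the arms so that their means satisfy $\mu_1\ge\dots\ge\mu_K$. In round $t$ there are $N_t<K$ players, who pull arms simultaneously using fresh private randomness. A player who is alone on her arm observes and collects its reward. Otherwise she learns only that she collided. The regret is $R=\sum_{t\le T}r_t$, where
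\[
r_t=\sum_{i\le N_t}\mu_i-\sum_{i\le K}\mu_i\,\one\{\text{exactly one player pulls arm $i$ in round $t$}\}.
\]
Note that $r_t\le N_t$. In the \emph{static} setting, the same $N\ge1$ players take part throughout. In the \emph{dynamic} setting, players enter and leave on a schedule that is fixed in advance and unknown to them. We write $H_n=\sum_{k=1}^n1/k$, with $H_0=0$.

\section{Algorithms and Analysis}\label{sec:alg}

\subsection{The Musical Chairs (MC) Algorithm}

Each player runs the following two phases.
\begin{enumerate}
\item \emph{Learning.} For $T_0$ rounds, she pulls a uniformly random arm. She ranks the arms by the averages $\tilde\mu_i$ of the rewards she observed. With $\hat p$ denoting the fraction of these rounds in which she did not collide, she sets
\[
N^*=\operatorname{round}\left(1+\frac{\ln\hat p}{\ln(1-1/K)}\right),\qquad\text{or $N^*=K$ if $\hat p=0$.}
\]
\item \emph{Musical chairs.} She pulls uniformly among the first $N^*$ arms of her ranking, until she has a round without a collision. She is then \emph{fixed}, and pulls that arm in all remaining rounds.
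\end{enumerate}
Any convention may be used when an arm is never observed or $N^*>K$, since we count these cases as failures. Fixed players hold distinct arms, because a player can only become fixed on an arm that nobody else is pulling.

\subsection{Analysis of the MC Algorithm}

\begin{defn}
A ranking is \emph{$\epsilon$-correct} if arm $i$ precedes arm $j$ whenever $\mu_i-\mu_j>\epsilon$. A learning phase with $N$ players \emph{succeeds} if every player ends it with an $\epsilon$-correct ranking and with $N^*=N$.
\end{defn}

For $\epsilon,\delta,\delta_2\in(0,1)$, the learning time of \citet{rss} is
\begin{equation}\label{eq:T0}
T_0=\left\lceil\max\left(\frac K2\ln\frac{2K^2}{\delta},\ \ \frac{16K}{\epsilon^2}\ln\frac{4K^2}{\delta},\ \ 50K^2\ln\frac{2}{\delta_2}\right)\right\rceil.
\end{equation}
We assume $T\ge T_0$, since otherwise the regret bounds below hold trivially.

\begin{theorem}\label{thm:MC}
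Let $0<\epsilon<\mu_N-\mu_{N+1}$, and let $\delta,\delta_2\in(0,1)$ satisfy $N\delta_2^3\le2\delta$. Suppose that $N$ players run MC with $T_0$ as in \eqref{eq:T0}. Then the event $G$ that learning succeeds has probability at least $1-\delta$, and
\[
\E[R\mid G]\ \le\ NT_0+2NH_N\ \le\ NT_0+2e^2N^2.
\]
\end{theorem}

Conditioning on $G$ is also how \citet{rss} define the meaning of their Theorem~1. The players need not know $N$ to choose $\delta_2$, since $\delta_2=(\delta/K)^{1/3}$ always qualifies.

The theorem follows from two lemmas. The first covers the whole learning phase.

\begin{lemma}\label{lem:learn}
For any $\epsilon,\delta,\delta_2\in(0,1)$, a learning phase of length \eqref{eq:T0} with $N$ players fails with probability at most $\delta/2+N\delta_2^3/4$.
\end{lemma}

The second counts the empty chairs.

\begin{lemma}\label{lem:vacant}
Suppose that $N$ players begin the musical chairs phase on a common set $S$ of $N$ arms. Let $U_t$ be the number of them who are present and unfixed at the start of round $t$, and let $V_t$ be the number of arms in $S$ that nobody pulls in round $t$. Then, summing over the rounds of this phase,
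\[
\E\sum_t V_t\,\one\{U_t>0\}\ \le\ NH_N.
\]
This holds even if some of these players leave, and others enter and follow arbitrary strategies.
\end{lemma}

When $N$ players share $N$ arms, the arms with a collision cannot outnumber the vacant ones. Hence $r_t\le2V_t$ after successful learning, and Theorem~\ref{thm:MC} follows.

\subsection{The Dynamic Musical Chairs (DMC) Algorithm}

A shared clock divides time into epochs of $T_1\ge T_0$ rounds. At the start of each epoch, all players present restart MC from scratch. A player who enters in the middle of an epoch explores until the next one begins; our proof allows her any strategy in the meantime. As in \citet{rss}, nobody enters or leaves during a learning phase.

\subsection{Analysis of the DMC Algorithm}

\begin{theorem}\label{thm:DMC}
Suppose that at most $N_m<K$ players are present at any time, and that $a$ players enter and $d$ leave, where $a+d\le x$ and $1\le x\le T$. Let $0<\epsilon<\min_{i\le N_m}(\mu_i-\mu_{i+1})$ and $\delta\in(0,1)$. Define $T_0$ by \eqref{eq:T0}, with $\delta/(2T)$ in place of both $\delta$ and $\delta_2$. Then the event $G$ that every completed learning phase of DMC succeeds has probability at least $1-\delta$, and
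\begin{equation}\label{eq:DMC}
\E[R\mid G]\ \le\ \left\lceil\frac{T}{T_1}\right\rceil N_m\,(T_0+2H_{N_m})+(2a+d)(T_1-T_0).
\end{equation}
In particular, if $T_1=\max(T_0,\lceil\sqrt{BT/x}\,\rceil)$ with $1\le B=\tilde O(1)$, then $\E[R\mid G]=\tilde O(\sqrt{xT})$.
\end{theorem}

Here $\tilde O$ hides factors polynomial in $K$, $1/\epsilon$ and $\ln(2T/\delta)$. The choice $B=1$ corresponds to $\Theta(\sqrt{xT})$ epochs, and $B=T_0+2e^2N_m$ is the tuning of \citet{rss}. This recovers their Theorem~2. It also recovers the explicit bound of their Lemma~4, with $H_{N_m}$ in place of $e^2N_m$ and with the number of epochs rounded up.

\section{Comparison to the Original Analysis}\label{sec:compare}

\subsection{Steps That Are No Longer Needed}

For settling, the original proof bounds a player's chance of becoming fixed by a product over the other players, treating late arrivals separately. It turns this into a waiting time, and then charges the losses of fixed players to unfixed ones. Lemma~\ref{lem:vacant} never evaluates this chance. It therefore needs no information about the other players, which is why it serves both settings.

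For ranking, the original proof chooses a sample-size threshold, proves one concentration bound for reaching it and another conditioned on reaching it, and combines the two failure events. Here a single display, \eqref{eq:means}, does this work. For estimating $N$, the two Taylor expansions are replaced by the inequality $1-2h\le(1-h)^2$.

\subsection{The Parameter $\delta_2$}

Theorem~1 of \citet{rss} uses $\delta_2$ without defining it. In their appendix, the symbol denotes $\delta/2$ in one proof, and in the next it bounds the probability that one given player misestimates $N$. The theorem has since been quoted with $\delta_2=\delta/2$, for example by \citet{hanawal}.

However, success requires all $N$ estimates to be correct, and the original proof omits the union bound over players. Inserting it gives the requirement $\delta_2\le\delta/(2N)$. Our condition $N\delta_2^3\le2\delta$ covers that whole range. It also allows $\delta_2=\delta/2$ whenever $N\le16/\delta^2$, which means up to $6400$ players at $\delta=0.05$. The next result shows that the claim $\Pr(G)\ge1-\delta$ cannot hold with $\delta_2=\delta/2$ for all $N$. It is not used in proving Theorems~\ref{thm:MC} and~\ref{thm:DMC}.

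\begin{theorem}\label{thm:necessary}
Fix $\epsilon,\delta,\delta_2\in(0,1)$, let $N=K-1$, and take $T_0$ from \eqref{eq:T0}. For any reward distributions, the probability that every player obtains $N^*=N$ tends to $0$ as $K\to\infty$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

Both guarantees for Musical Chairs follow from Hoeffding's inequality and a count of vacant arms. The improvement to $O(N\log N)$ concerns only the settling term, and the total bound is still dominated by the learning term $NT_0$. Lemma~\ref{lem:vacant} applies to any algorithm that runs this routine with $N$ players on a common set of $N$ arms. It would be interesting to find a similar argument for players whose target sets differ or change over time.

\appendix
\section{Proofs}\label{app:proofs}

We use one concentration inequality \citep{hoeffding}. If $\overline X$ is the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, then $\Pr(|\overline X-\mu|\ge s)\le2e^{-2ns^2}$ for every $s>0$.

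\subsection{The Static Setting}

\subsubsection{Proof of Lemma~\ref{lem:learn}}

Fix a player. In each learning round, independently, she avoids a collision with probability
\[
p=(1-1/K)^{N-1}\ge(1-1/K)^{K-1}\ge1/e.
\]

\paragraph{The ranking.} Call arm $i$ \emph{misjudged} if she never observes it or $|\tilde\mu_i-\mu_i|\ge\epsilon/2$. Her number $n$ of observations of this arm is $\mathrm{Binomial}(T_0,p/K)$. The pulls in the learning phase are independent of the rewards. So, given all the pulls, Hoeffding's inequality bounds the probability of misjudging the arm by $2e^{-n\epsilon^2/2}$, and this bound is trivially valid for $n=0$. Averaging over $n$,
\begin{equation}\label{eq:means}
\Pr(\text{$i$ is misjudged})\le2\left(1-\frac pK\left(1-e^{-\epsilon^2/2}\right)\right)^{T_0}\le2\exp\left(-\frac{T_0\epsilon^2}{4eK}\right)\le\frac{\delta}{2K^2}.
\end{equation}
We used $1-e^{-y}\ge y/2$ for $y\in[0,1]$, and then \eqref{eq:T0} with $4e<16$. If no arm is misjudged, her ranking is $\epsilon$-correct.

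\paragraph{The number of players.} Let $h=1/(2K)$. Before rounding, her estimate differs from $N$ by $\ln(\hat p/p)/\ln(1-2h)$. Hence $N^*=N$ whenever
\[
\sqrt{1-2h}<\hat p/p<1/\sqrt{1-2h}.
\]
This interval contains $(1-h,1+h)$, since $\sqrt{1-2h}\le1-h\le1/(1+h)$. By Hoeffding's inequality, and then \eqref{eq:T0} with $50/(2e^2)>3$,
\begin{equation}\label{eq:count}
\Pr(N^*\ne N)\le\Pr(|\hat p-p|\ge ph)\le2\exp\left(-\frac{T_0}{2e^2K^2}\right)\le\frac{\delta_2^3}{4}.
\end{equation}
Sum \eqref{eq:means} over the $NK\le K^2$ player--arm pairs, and \eqref{eq:count} over the $N$ players. \qed

\subsubsection{Proof of Lemma~\ref{lem:vacant}}

Let $\E_t$ denote expectation given the history before round $t$, and suppose $U_t>0$. Consider one of the $U_t$ unfixed players, and let $W$ be the number of arms in $S$ that no \emph{other} player pulls in this round. Then $W\ge V_t$. Her pull is uniform on $S$ and independent of the others, so she becomes fixed with probability $\E_t[W]/N\ge\E_t[V_t]/N$. Summing over the unfixed players gives $\E_t[U_t-U_{t+1}]\ge U_t\,\E_t[V_t]/N$. Therefore
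\[
\E_t[V_t]\ \le\ N\,\E_t\left[\frac{U_t-U_{t+1}}{U_t}\right]\ \le\ N\,\E_t\left[H_{U_t}-H_{U_{t+1}}\right],
\]
because $H_{U_t}-H_{U_{t+1}}$ is a sum of $U_t-U_{t+1}$ terms, each at least $1/U_t$. When $U_t=0$, this difference is zero. Multiply by $\one\{U_t>0\}$, take expectations and sum over $t$. The right side telescopes to at most $NH_N$. \qed

\subsubsection{Proof of Theorem~\ref{thm:MC}}

Lemma~\ref{lem:learn} gives $\Pr(G)\ge1-\delta$, and the learning phase costs at most $NT_0$. Condition on any learning history in $G$. Since $\epsilon<\mu_N-\mu_{N+1}$, every player then runs musical chairs on $S=\{1,\dots,N\}$.

In a later round $t$, let $M_t$ be the number of arms in $S$ pulled by two or more players, so that $r_t\le V_t+M_t$. Counting players gives $(N-V_t-M_t)+2M_t\le N$, that is, $M_t\le V_t$. Also, $V_t=0$ once all players are fixed. Thus $r_t\le2V_t\one\{U_t>0\}$, and by Lemma~\ref{lem:vacant} these rounds cost at most $2NH_N$ in expectation. \qed

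\subsection{The Dynamic Setting}

\subsubsection{Proof of Theorem~\ref{thm:DMC}}

We have $N_m<K\le T_0\le T$. By Lemma~\ref{lem:learn}, each completed learning phase fails with probability at most $\frac{\delta}{4T}+\frac{N_m}{4}\left(\frac{\delta}{2T}\right)^3\le\frac\delta T$. There are at most $T$ epochs, so $\Pr(G)\ge1-\delta$.

Consider an epoch that starts with $N$ players, during which $a'$ players enter and $d'$ leave. Its learning rounds cost at most $NT_0$. If it has further rounds, condition on the history up to the end of its learning phase, and suppose that this phase succeeded. Later learning phases use fresh randomness, so also conditioning on their success has no effect on this epoch.

Let $S=\{1,\dots,N\}$, and define $U_t,V_t,M_t$ as above. The benchmark in any remaining round is at most $\sum_{i\in S}\mu_i+a'$, so $r_t\le V_t+M_t+a'$. At most $N+a'$ players are present, so counting players gives $M_t\le V_t+a'$. If $U_t=0$, then at least $N-d'$ starting players hold distinct arms of $S$ and every collision involves a newcomer, so $V_t\le d'$ and $M_t\le a'$. In all cases,
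\[
r_t\le2V_t\one\{U_t>0\}+2a'+d'.
\]
By Lemma~\ref{lem:vacant}, the epoch costs at most $N(T_0+2H_N)+(2a'+d')(T_1-T_0)$ in expectation. Summing over epochs gives \eqref{eq:DMC}.

Finally, the stated choice of $T_1$ satisfies $\lceil T/T_1\rceil\le\sqrt{xT}+1$ and $T_1-T_0\le\sqrt{BT/x}$. Since $T_0=\tilde O(1)$ and $2a+d\le2x$, both terms of \eqref{eq:DMC} are $\tilde O(\sqrt{xT})$. \qed

\subsection{The Example from Section~\ref{sec:compare}}

\subsubsection{Proof of Theorem~\ref{thm:necessary}}

For large $K$ we have $T_0=\lceil cK^2\rceil$, where $c=50\ln(2/\delta_2)$. In one round, a given player avoids a collision with probability $p=(1-1/K)^{K-2}\to e^{-1}$. Two given players both do so with probability $(1-1/K)(1-2/K)^{K-3}\to e^{-2}$. So their no-collision indicators have covariance tending to $0$, and variance tending to $\sigma^2=e^{-1}(1-e^{-1})$.

Fix $m$, and let $\hat p_1,\dots,\hat p_m$ be the values of $\hat p$ for the first $m$ players. The rounds are i.i.d.\ and the indicators are bounded. By the multivariate Lindeberg--Feller central limit theorem, $\sqrt{T_0}\,(\hat p_j-p)_{j\le m}$ therefore converges in distribution to a vector of $m$ independent $\mathcal N(0,\sigma^2)$ variables.

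If player $j$ obtains $N^*=N$, then $(1-1/K)^{1/2}\le\hat p_j/p\le(1-1/K)^{-1/2}$. This implies $|\hat p_j-p|\le1/K$, and hence $\sqrt{T_0}\,|\hat p_j-p|\le\sqrt{c+1}$. Consequently,
\[
\limsup_{K\to\infty}\ \Pr(\text{every player obtains }N^*=N)\ \le\ \Pr\left(|\mathcal N(0,\sigma^2)|\le\sqrt{c+1}\right)^m.
\]
The Gaussian probability is less than $1$ and $m$ is arbitrary, so the limit is $0$. \qed

\end{document}
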